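# A Necessary and Sufficient Condition for the Approximate Solvability of Replicated Systems of Nonlinear Variational Inclusions and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonlinear operator from a product of real reflexive Banach spaces into its dual, uniformly continuous on bounded sets. We consider the systems of variational inclusions formed from finitely many copies of $A$ and arbitrary maximal monotone operators with bounded domains, one for each factor. All these systems have approximate solutions if and only if $A$ satisfies a weighted quasimonotonicity condition along weakly convergent sequences. For one factor, the corresponding variational inequalities on bounded closed convex sets all have approximate solutions if and only if $A$ is quasimonotone or is a gradient. For one factor and weakly sequentially continuous $A$, exact solvability of all the inclusions is equivalent to pseudomonotonicity, which is a nonlinear converse of Brezis's existence theorem. No fixed number of copies suffices in the two characterizations of approximate solvability. An application to bilevel variational inequalities in Hilbert space is given.

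## 1. Introduction

Existence theory for variational inequalities has grown by weakening the hypotheses on the operator. Stampacchia [1] treated coercive bilinear forms, and Hartman and Stampacchia [2] treated monotone operators. Brezis [3] introduced pseudomonotone operators, whose sums with maximal monotone operators were studied by Browder [4]. Hess [5] considered the larger class of quasimonotone operators. For systems, Rosen [6] gave different weights to the different inequalities, and Pang [7] studied inequalities over product sets. More recent sufficient conditions for coupled systems are due to Costea [8]. Wan et al. [9] introduced a cyclic system of $n$ inclusions with relaxed cocoercive Lipschitz operators and solved it when a product of $n$ constants is less than one.

Much less is known about necessity. The closest result that we know is due to Ernst and Théra [10]: a bounded *linear* operator on a Hilbert space has solvable variational inequalities on all bounded closed convex sets if and only if it is pseudomonotone. This equivalence does not extend literally to nonlinear operators. However, monotonicity, pseudomonotonicity, compactness, and, in Hilbert space, the hypotheses of [9] all survive when an operator is replaced by a direct sum of copies of itself. It is therefore natural to ask for the weakest existence hypothesis with this property.

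We answer this question for approximate solutions, assuming that the spaces are reflexive, the operator is uniformly continuous on bounded sets, and the maximal monotone terms have bounded domains. The answer is a condition that we call diagonal quasimonotonicity (Theorem 4.5). In this setting, every hypothesis on the operator that passes to copies and guarantees solutions for all maximal monotone terms must imply it. For variational inequalities with one block of unknowns, there is exactly one further source of approximate solutions, namely a potential (Theorem 4.6). We also obtain a converse of Brezis's theorem for weakly sequentially continuous operators, and an exact criterion for the copies of the system of [9] in Hilbert space. Accretive operators in non-Hilbert spaces are not treated.

Sufficiency follows classical lines [4, 11]. The main contribution is necessity, which cannot be detected by linearization (Theorem 4.11). The idea of removing a solution by pushing it along an infinite path goes back to Klee [12] and Lin and Sternfeld [13], and a finite version underlies the lower bounds of Hirsch et al. [14]. Those authors construct the mapping. Here the operator is prescribed, and the construction starts from a single sequence along which it violates the condition.

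## 2. Preliminaries

Let $E_1,\dots,E_n$ be nonzero real reflexive Banach spaces and $E=\prod_iE_i$. Finite products carry the $\ell_2$-sum norm, and $\rightharpoonup$ denotes weak convergence. We always assume that
$$A=(A_1,\dots,A_n),\qquad A_i:E\to E_i^*,$$
is uniformly continuous on bounded sets. In particular, it is bounded on bounded sets.

A point $x$ of $\prod_iE_i^N$ consists of $n$ *blocks* $x_i\in E_i^N$ or, equivalently, of $N$ *copies* $x(1),\dots,x(N)\in E$. The *replicate* $A^{[N]}$ is defined by
$$A_i^{[N]}(x)=\big(A_i(x(1)),\dots,A_i(x(N))\big).$$
Let $M_i:E_i^N\to2^{(E_i^N)^*}$ be maximal monotone with bounded domain. The replicated system of variational inclusions (RSVI) asks for $x$ such that
$$0\in A_i^{[N]}(x)+M_i(x_i),\qquad i=1,\dots,n.\tag{2.1}$$
It is *approximately solvable* if, for every $\varepsilon>0$, there is an $x$ at which each set on the right contains an element of norm at most $\varepsilon$.

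Two special cases will be used.

(I) Let $N=1$, let each $E_i$ be a Hilbert space $H$, and let
$$A_i(x)=x_i-g_i(x_{i+1})+\rho_iB_i(x_{i+1},x_i),\qquad x_{n+1}=x_1.$$
Then (2.1) is the system of [9] in $H$, with $\rho_i$ absorbed into $M_i$.

(II) Let $n=1$ and $M_1=\mathcal N_K-f$, where $f\in(E^N)^*$ and $\mathcal N_K$ is the normal cone of a nonempty bounded closed convex set $K\subset E^N$. Then (2.1) is the replicated variational inequality (RVI): find $x\in K$ such that
$$\langle A^{[N]}(x)-f,\,z-x\rangle\ge0,\qquad\forall z\in K.\tag{2.2}$$

The *gap* of an operator $G$ at $x\in K$ is $\sup_{z\in K}\langle G(x),x-z\rangle$. It is nonnegative, it splits into a sum over the blocks when $K$ is a product, and
$$\operatorname{gap}(x)\le\operatorname{diam}(K)\,\operatorname{dist}\big(0,G(x)+\mathcal N_K(x)\big).\tag{2.3}$$

*Definition 2.1* (see [3, 5]). The operator $A:E\to E^*$ is called

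(i) *quasimonotone* if $x^k\rightharpoonup x$ implies $\liminf_k\langle A(x^k),x^k-x\rangle\ge0$;

(ii) *pseudomonotone* if $x^k\rightharpoonup x$ and $\limsup_k\langle A(x^k),x^k-x\rangle\le0$ imply $\liminf_k\langle A(x^k),x^k-z\rangle\ge\langle A(x),x-z\rangle$ for all $z$;

(iii) *potential* if it is the derivative of a real function on $E$.

The first two notions differ from those of the same names in generalized convexity.

*Definition 2.2.* Let $\emptyset\ne I\subset\{1,\dots,n\}$. An *$I$-sequence* is a sequence $x^k\rightharpoonup x$ in $E$ with $x_i^k=x_i$ for all $i\notin I$. It is *repelling* if
$$\limsup_k\langle A_i(x^k),x_i^k-x_i\rangle<0,\qquad\forall i\in I.$$
We call $A$ *diagonally quasimonotone* if, for each nonempty $I$, there are weights $d_i\ge0$ $(i\in I)$, not all zero, such that every $I$-sequence satisfies
$$\liminf_k\sum_{i\in I}d_i\langle A_i(x^k),x_i^k-x_i\rangle\ge0.\tag{2.4}$$
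For $n=1$ this is quasimonotonicity.

**Lemma 2.3** (see [2, 4, 15–17]). *Let $X$ be a real reflexive Banach space.*

(i) *A variational inequality with a continuous operator on a nonempty compact convex subset of a Euclidean space has a solution.*

(ii) *$X$ has an equivalent norm whose duality mapping $J$ is single-valued, bounded, continuous, and monotone, and for which $x^k\rightharpoonup x$ and $\langle Jx^k,x^k-x\rangle\to0$ imply $x^k\to x$.*

(iii) *Every point in the weak closure of a bounded subset of $X$ is the weak limit of a sequence from that set.*

(iv) *If $P:X\to X^*$ is continuous and monotone and $K$ is nonempty, closed, and convex, then $P+\mathcal N_K$ is maximal monotone.*

(v) *If all principal minors of a real matrix $Q$ are positive and $w_j(Qw)_j\le0$ for every $j$, then $w=0$.*

**Lemma 2.4.** *$A$ is diagonally quasimonotone if and only if no replicate of $A$ has a repelling sequence.*

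*Proof.* Summing (2.4) over the copies excludes repelling sequences.

Conversely, fix $I$, and let $W\subset\mathbb R^I$ be the set of limits of $(\langle A_i(x^k),x_i^k-x_i\rangle)_{i\in I}$ along $I$-sequences. If $\operatorname{conv}W$ meets the open negative orthant, then so does a finite sum of elements of $W$, by rational approximation of the coefficients. Placing the corresponding sequences side by side gives a repelling sequence for a replicate. Otherwise, separation gives a nonzero $d\ge0$ with $d\cdot w\ge0$ on $W$. This implies (2.4), by passing to subsequences. □

## 3. Existence Theorems

This section proves the sufficiency statements. We write $J_i$ for a mapping on $E_i^N$ as in Lemma 2.3(ii).

**Theorem 3.1.** *Let $A$ be diagonally quasimonotone. For every (RSVI) and every $\varepsilon>0$, the system*
$$0\in A_i^{[N]}(x)+\varepsilon J_i(x_i)+M_i(x_i),\qquad i=1,\dots,n,\tag{3.1}$$
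*has a solution. Hence every (RSVI) is approximately solvable. If also $n=1$ and $A$ is weakly sequentially continuous, then every (RSVI) has a solution.*

*Proof.* Put $B_i=A_i^{[N]}+\varepsilon J_i$. For each $i$, choose a nonempty finite subset $\{(y_{i\alpha},w_{i\alpha})\}_\alpha$ of the graph of $M_i$. For probability vectors $p_i$, set
$$x_i=\sum_\alpha p_{i\alpha}y_{i\alpha},\qquad a_{i\alpha}(p)=\langle B_i(x)+w_{i\alpha},\,y_{i\alpha}-x_i\rangle.$$
Lemma 2.3(i), applied on the product of the simplices, gives $p$ such that, for all $i$ and $\alpha$,
$$a_{i\alpha}\ge\sum_\beta p_{i\beta}a_{i\beta}=\frac12\sum_{\beta,\beta'}p_{i\beta}p_{i\beta'}\langle w_{i\beta}-w_{i\beta'},y_{i\beta}-y_{i\beta'}\rangle\ge0.$$

Direct the finite subsets by inclusion. The resulting triples $\big(x,B(x),(\langle B_i(x),x_i\rangle)_i\big)$ form a bounded net. Let $(\bar x,b,\tau)$ be a weak cluster point, and put $\sigma_i=\tau_i-\langle b_i,\bar x_i\rangle$. Then
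$$\langle b_i+w,\,y-\bar x_i\rangle\ge\sigma_i\qquad\text{whenever }w\in M_i(y).$$
If $\sigma_i\ge0$, maximality gives $-b_i\in M_i(\bar x_i)$, and hence $\sigma_i=0$. Thus $\sigma_i\le0$ for every $i$, and it remains to show that $\sigma=0$ and $b=B(\bar x)$.

By Lemma 2.3(iii), there is a sequence with
$$x^k\rightharpoonup\bar x,\qquad B(x^k)\rightharpoonup b,\qquad\langle B_i(x^k),x_i^k-\bar x_i\rangle\to\sigma_i.$$
We may assume that $\langle J_ix_i^k,x_i^k-\bar x_i\rangle\to\kappa_i\ge0$. Let $I=\{i:\kappa_i>0\}$. The blocks outside $I$ converge strongly, while for $i\in I$,
$$\langle A_i^{[N]}(x^k),x_i^k-\bar x_i\rangle\to\sigma_i-\varepsilon\kappa_i<0.$$
By uniform continuity, these limits do not change if the blocks outside $I$ are replaced by their limits. Lemma 2.4 therefore forces $I=\emptyset$. Hence $x^k\to\bar x$, and $\bar x$ solves (3.1). Since the domains are bounded, letting $\varepsilon\to0$ gives approximate solvability.

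For the last assertion, take $\varepsilon=0$. Quasimonotonicity gives $\sigma_1\ge0$, and weak continuity gives $b=B(\bar x)$. □

**Theorem 3.2.** *If $n=1$ and $A$ is potential, then every (RVI) is approximately solvable.*

*Proof.* The operator $A^{[N]}-f$ is the derivative of a $C^1$ function $V$ that is bounded on $K$. By Ekeland's principle [18], some $x\in K$ minimizes $V+\varepsilon\|\cdot-x\|$ on $K$. The first-order condition and the convex sum rule give $\operatorname{dist}(0,V'(x)+\mathcal N_K(x))\le\varepsilon$. □

## 4. Necessity Analysis

We first turn a repelling sequence into an unsolvable system that contains an auxiliary finite-dimensional operator. We then replace that operator by further copies of $A$.

*Definition 4.1.* (i) An operator with $n$ blocks is *obstructed* if its gap is bounded away from zero on some product $K_1\times\dots\times K_n$ of nonempty bounded closed convex sets.

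(ii) A *controller* is a continuous mapping $\Lambda:R\to R$, where $R=R_1\times\dots\times R_n$ is a product of Euclidean spaces, possibly of dimension zero. We put $(G\oplus\Lambda)(u,y)=(G(u),\Lambda(y))$, with $i$th block $(u_i,y_i)$.

(iii) $A$ is *critical* if it has a repelling $\{1,\dots,n\}$-sequence but no repelling $I$-sequence for any proper subset $I$.

**Lemma 4.2.** *If $A$ is critical, then $A^{[N]}\oplus\Lambda$ is obstructed for some $N$ and some controller $\Lambda$.*

*Proof.* *Step 1: a path.* After a translation, there is a repelling sequence $x^k\rightharpoonup0$, $k\ge0$. We pass to a subsequence such that, for some $\kappa>0$ and all $i$,
$$\langle A_i(x^k),x_i^k\rangle\le-2\kappa,\qquad\langle A_i(x^l),x_i^k\rangle\ge-\kappa\quad(l\ne k),\tag{4.1}$$
and such that, whenever $k_1,\dots,k_n$ are not all equal,
$$\max_i\,\langle A_i(x_1^{k_1},\dots,x_n^{k_n}),x_i^{k_i}\rangle\ge-\kappa.\tag{4.2}$$

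To do so, first arrange the first inequality of (4.1), together with $A(x^k)\rightharpoonup g$ and $|\langle g_i,x_i^k\rangle|\le\kappa/2$. Then select the terms one at a time. By weak convergence, every sufficiently late term satisfies the second inequality, in both orders, against the terms already selected. For (4.2), let $I$ be the proper set of blocks that use the new term, and fix earlier terms in the other blocks. If (4.2) failed for infinitely many candidates, they would form a repelling $I$-sequence. Only finitely many conditions occur at each stage, so the selection is possible.

Let $C_i\subset E_i$ be the closed ball about $0$ of radius $1+\sup_k\|x_i^k\|$. Let $\beta$ bound $|\langle A_i(z)-A_i(z'),y\rangle|$ for all $i$, all $z,z'\in\prod_jC_j$, and all $y\in C_i$. Choose $N\ge2$ with $(N-1)\kappa-\beta\ge1$, and put
$$G=A^{[N]},\qquad U_i=C_i^N,\qquad U=\prod_iU_i,\qquad |u|_\infty=\max_i\|u_i\|.$$

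Define a Lipschitz path $\gamma:[0,\infty)\to U$ as follows. At time $k$, every copy equals $x^k$. During $[k+(\nu-1)/N,\,k+\nu/N]$, copy $\nu$ moves affinely from $x^k$ to $x^{k+1}$ while the others rest. Since $N-1$ copies rest at any time, (4.1) gives
$$\langle G_i(\gamma(s'))-G_i(\gamma(s)),\gamma_i(s)\rangle\ge1\qquad(s'-s\in\mathbb Z\setminus\{0\}).\tag{4.3}$$

*Step 2: finitely many convex functions.* Let $b\ge1$ bound all $\|G_i\|$ on $U$, and let $D$ bound the diameters of the $U_i$. Choose $\delta>0$, $\eta>0$, and an integer $m\ge2$, in this order, so that
$$\delta D\le\min\{1/2,\kappa/4\},\qquad 20b\eta\le1,$$
$$\|G_i(u)-G_i(v)\|\le\delta/4\quad\text{if }u,v\in U,\ |u-v|_\infty\le5\eta,$$
$$|\gamma(s)-\gamma(s')|_\infty\le\eta/8\quad\text{if }|s-s'|\le1/m.$$
Adding (4.3) to the same inequality with $s$ and $s'$ interchanged shows that
$$\|\gamma_i(k)-\gamma_i(0)\|\ge1/b\ge20\eta\qquad(k=1,2,\dots).\tag{4.4}$$

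Put $t_j=j/m$ and $\ell_{i,s}(z)=-\langle G_i(\gamma(s)),z\rangle$. For $0\le j\le m$, define Lipschitz convex functions on $U_i$ by
$$\psi_{ij}(z)=\sup_{k\ge0}\ell_{i,k+t_j}(z),\qquad\phi_{ij}(z)=\sup_{k\ge0}\big\{\ell_{i,k+t_j}(z)+\delta\|z-\gamma_i(k+t_j)\|\big\}.$$
If $\|z-\gamma_i(k+t_j)\|\le5\eta$, then *both suprema are attained at $k$*. Indeed, by (4.3), the $k$th linear term exceeds every other one by at least $1-10b\eta\ge\delta D$. Moreover, for all $z$,
$$\phi_{ij}(z)-\psi_{ij}(z)\ge\delta\inf_k\|z-\gamma_i(k+t_j)\|.\tag{4.5}$$
Let $F_i:U_i\to[-T,T]^q$ list the functions $\phi_{ij}$, $\psi_{ij}$, and $\|\cdot-\gamma_i(0)\|$.

*Step 3: a parametric inequality.* Write $\mathbf e(t)=\exp(\pi\sqrt{-1}\,t)$. Represent points of the disc $\mathbb D=\{c\in\mathbb C:|c|\le3\}$ as $c=r\mathbf e(t)$ with $-1\le t\le1$.

For $t\le0$, put $\Phi_{i,t}=\phi_{i0}$. On $[0,1]$, let $\Phi_{i,t}$ interpolate linearly the values $\phi_{i0},\dots,\phi_{i,m-1},\phi_{i0}$ at $t_0,\dots,t_m$. Let $\omega:[0,3]\to[0,1]$ be continuous, with $\omega=1$ on $[0,1]$ and $\omega=0$ on $[2,3]$. Set
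$$\Theta_{i,c}(z)=(1-\omega(r))\Phi_{i,t}(z)+\omega(r)(b+\delta)\|z-\gamma_i(0)\|.$$
Then $\Theta_{i,c}=\lambda(c)\cdot F_i$ for a continuous $\lambda:\mathbb D\to[0,\infty)^q$.

Let $Z$ consist of the pairs $(c,u)\in\mathbb D\times U$ such that
$$\langle G_i(u),u_i-z\rangle+\Theta_{i,c}(u_i)-\Theta_{i,c}(z)\le\delta\eta/4\qquad(z\in U_i,\ 1\le i\le n).\tag{4.6}$$
With $t^+=\max\{t,0\}$, we claim that every $(c,u)\in Z$ has the following properties.

(a) If $r\le1$, then $|u-\gamma(0)|_\infty\le\eta$.

(b) If $t\le0$ and $|u-\gamma(0)|_\infty\le4\eta$, then $|u-\gamma(0)|_\infty\le\eta$.

(c) If $r\ge2$ and $\|u_i-\gamma_i(k_i+t^+)\|\le4\eta$ for integers $k_1,\dots,k_n\ge0$, then the $k_i$ have a common value $k$, and $|u-\gamma(k+t^+)|_\infty\le\eta$.

In (a) and (b), take $z=\gamma_i(0)$. In both cases the left side of (4.6) is at least $\frac34\delta\|u_i-z\|$, which proves the assertion.

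For (c), put $s_i=k_i+t^+$ and $y_i=\gamma_i(s_i)$. The ball of radius $9\eta/2$ about $y_i$ lies in $U_i$. By Step 2, on this ball $\Theta_{i,c}$ is a fixed convex combination of functions $\ell_{i,s}+\delta\|\cdot-\gamma_i(s)\|$ with $|s-s_i|\le1/m$.

Suppose that the $k_i$ are not all equal, and choose a copy that rests at phase $t^+$. In this copy, $y$ equals $(x_1^{k_1+e},\dots,x_n^{k_n+e})$ for some $e\in\{0,1\}$. Take $i$ as in (4.2), and let $v\in U_i$ equal $x_i^{k_i+e}$ in this copy and $0$ in the others. By (4.1) and (4.2),
$$\langle G_i(y)-G_i(\gamma(s_i)),v\rangle\ge\kappa.$$
For $z=u_i-\frac{\eta}{2D}v$, the left side of (4.6) is therefore at least
$$\frac{\eta}{2D}\Big(\kappa-\big(\tfrac\delta4+\tfrac\delta4+\delta\big)D\Big)\ge\frac54\delta\eta,$$
a contradiction. Thus $y=\gamma(k+t^+)$. Taking $z=y_i$ in (4.6) now gives
$$\tfrac34\delta\|u_i-y_i\|-\tfrac14\delta\eta\le\tfrac14\delta\eta,$$
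and (c) follows.

*Step 4: a planar field that does not vanish on $Z$.* Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,2\eta]$ and to $0$ on $[3\eta,\infty)$. Define
$$\sigma_*=\chi(|u-\gamma(0)|_\infty),\qquad\sigma_j=\chi\Big(\max_i\frac{\phi_{ij}(u_i)-\psi_{ij}(u_i)}{\delta}\Big)\quad(1\le j\le m),$$
and put $\sigma_0=\sigma_*+\sigma_m$. Let $\sigma(t)$ interpolate the $\sigma_j$ linearly at the points $t_j$.

By (4.5), $\sigma_j>0$ implies that each $u_i$ is within $3\eta$ of some $\gamma_i(k_i+t_j)$. Conversely, $|u-\gamma(k+t_j)|_\infty\le2\eta$ implies $\sigma_j=1$. For $j=0$ this uses (4.4), which shows that one of $\sigma_*,\sigma_m$ is then $1$ and the other is $0$.

Put $a=\min\{1,3-r\}$ and
$$w=\begin{cases}1+\sigma(t)\,(\mathbf e(-2a)-1),&0\le t\le1,\\[2pt]1+\sigma_m(\mathbf e(-2a)-1)+\sigma_*\big(\mathbf e(-2a(1+t))-1\big),&-1\le t\le0.\end{cases}$$
The two formulas agree at $t=0$, and the values at $t=1$ and $t=-1$ agree. Hence
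$$h=\begin{cases}\mathbf e(t)\,w,&1\le r\le3,\\[2pt]\mathbf e(r|t|)+r\big(\mathbf e(t)w-\mathbf e(|t|)\big),&0\le r\le1,\end{cases}$$
is continuous. It depends on $u$ only through $F(u)=(F_i(u_i))_i$, and the same formulas define a continuous function $h(c,\xi)$ for all $\xi\in(\mathbb R^q)^n$.

We check that $|h(c,F(u))|=1$ on $Z$.

- If $r\le1$, then $a=1$, and $\sigma_*=1$ by (a). Thus $\mathbf e(t)w=\mathbf e(|t|)$ and $h=\mathbf e(r|t|)$.
- If $1\le r\le2$, then $\mathbf e(-2a)=1$. For $t\ge0$ we have $w=1$. For $t\le0$, (b) gives $\sigma_*\in\{0,1\}$, so $|w|=1$.
- If $r\ge2$ and $t\in[t_j,t_{j+1}]$, then (c) shows that $\sigma_j$ and $\sigma_{j+1}$ are both $0$ or both $1$. Hence $|w|=1$.
- If $r\ge2$ and $t\le0$, then (c) shows that $(\sigma_*,\sigma_m)$ is $(0,0)$, $(1,0)$, or $(0,1)$. Again $|w|=1$.

Identify $\mathbb C$ with $\mathbb R^2$. On $Z$ we obtain
$$\sup_{c'\in\mathbb D}\langle h,c-c'\rangle=\langle h,c\rangle+3\ge3-r.$$
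Also, $h-c/|c|\to0$ uniformly as $r\to3$. Hence this supremum has a positive lower bound $\varepsilon_0$ on $Z$.

*Step 5: the obstruction.* Choose $\mu>0$ with $2\mu qT\le\delta\eta/8$. Give block $i$ the variables $(u_i,\xi_i)$, subject to the convex constraints
$$u_i\in U_i,\qquad F_i(u_i)\le\xi_i\le T\mathbf 1.$$
Give block $1$ also the variable $c\in\mathbb D$. Let $\Lambda$ have the component $\lambda(c)+\mu\mathbf 1$ at $\xi_i$ and $h(c,\xi)$ at $c$. Extend it to all $c$ by projecting onto $\mathbb D$.

Suppose that the gap of $G\oplus\Lambda$ at a feasible point is at most $\varepsilon\le\delta\eta/8$. Testing block $i$ with $(u_i,F_i(u_i))$ gives $\|\xi_i-F_i(u_i)\|_1\le\varepsilon/\mu$. Testing it with $(z,F_i(z))$ gives (4.6), so $(c,u)\in Z$. By uniform continuity of $h$ on compact sets, the gap in the variable $c$ is then at least $\varepsilon_0/2$, provided that $\varepsilon$ is small. For small $\varepsilon$ this is a contradiction. □

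Let $\Gamma=(\Gamma^1,\Gamma^2)$ be a controller on $R\times R'$, and let $Y\subset R$ be compact. We say that $\Gamma$ *reduces to $\Lambda$ on $Y$* if there is a product $W\subset R'$ of nonempty compact convex sets, one for each block, with the following property: $\Gamma^1(y,w)=\Lambda(y)$ whenever $y\in Y$ and $w$ solves the variational inequality of $\Gamma^2(y,\cdot)$ on $W$.

**Lemma 4.3.** (i) *Suppose that $G\oplus\Lambda$ is obstructed on $K$, and that $\Gamma$ reduces to $\Lambda$ on a compact set containing the projection of $K$ to $R$. Then $G\oplus\Gamma$ is obstructed.*

(ii) *Suppose that $\Gamma$ is a matrix whose submatrix on $R'$ has positive principal minors. Then $\Gamma$ reduces to its Schur complement on every compact subset of $R$.*

*Proof.* (i) Suppose that the gap on $K\times W$ tends to zero along $(u^k,y^k,w^k)$. We may assume that $(y^k,w^k)\to(y,w)$. Then $w$ solves the inequality of $\Gamma^2(y,\cdot)$, so $\Gamma^1(y^k,w^k)-\Lambda(y^k)\to0$. The gap of $G\oplus\Lambda$ at $(u^k,y^k)$ then tends to zero, which is impossible.

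(ii) Take a box $W$ that contains the solution of $\Gamma^2(y,w)=0$ for every $y$ in the compact set. By Lemma 2.3(v), the inequality on $W$ has no other solution. □

**Lemma 4.4.** *Let $A$ be critical.*

(i) *There are $N'$ and continuous monotone mappings $P_i:E_i^{N'}\to(E_i^{N'})^*$ such that $x\mapsto\big(A_i^{[N']}(x)+P_i(x_i)\big)_i$ is obstructed.*

(ii) *If $n=1$ and $A$ is not potential, then $P_1$ can be taken constant.*

*Proof.* Fix $G=A^{[N]}$ from Lemma 4.2, and call a controller $\Lambda$ *bad* if $G\oplus\Lambda$ is obstructed. Badness persists under small uniform perturbations on a suitable compact set. Hence there is a smooth bad controller $\Lambda$ with compact support.

*Step 1: a cone of controllers.* In case (i), call a controller *free* if it has the form $(P_i(y_i))_i$ with each $P_i$ monotone. In case (ii), only constants are called free. A *pullback* of $A$ is a controller $y\mapsto L^*A(a+Ly)$, where $a\in E$ and $L=\bigoplus_iL_i$ with $L_i:R_i\to E_i$ linear. On each $R$, let $\mathcal C$ be the convex cone generated by the pullbacks and the free controllers, closed under locally uniform convergence.

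It suffices to find a bad member of $\mathcal C$. Indeed, by approximation we may then take it to be
$$\sum_\alpha\omega_\alpha L_\alpha^*A(a_\alpha+L_\alpha y)+P(y),$$
a finite sum with positive rational $\omega_\alpha$ and free $P$. By adding pullbacks with small weights, we make $y\mapsto(L_\alpha y)_\alpha$ injective. Let $p$ be a common denominator of the weights. Map $(u,y)$ to the point formed by $p$ repetitions of $u$ and $p\omega_\alpha$ repetitions of each $a_\alpha+L_\alpha y$.

This affine map respects the blocks, and it sends bounded closed convex sets to such sets. On its range, $y_i=\Pi_i(x_i-\bar a_i)$ for some point $\bar a_i$ and some bounded linear map $\Pi_i$ that ignores the repetitions of $u_i$. The operator
$$\big(A_i^{[N']}(x)+p\,\Pi_i^*P_i(\Pi_i(x_i-\bar a_i))\big)_i$$
has $p$ times the original gap on the image set. It therefore has the required properties.

*Step 2: linear members of $\mathcal C$.* These cones are stable under blockwise affine pullback, and hence under mollification. If $\Gamma\in\mathcal C$ is smooth, then $y\mapsto(\Gamma(y_0+sy)-\Gamma(y_0))/s$ belongs to $\mathcal C$ for $s>0$. Thus every Jacobian $\Gamma'(y_0)$ belongs to $\mathcal C$.

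Take two terms $x^0,x^1$ satisfying (4.1), and consider the pullback $\Gamma$ on $\mathbb R^n$ with $a=x^0$ and $L_iy_i=y_i(x_i^1-x_i^0)$. Then
$$\Gamma_i(\mathbf 1)-\Gamma_i(0)=\langle A_i(x^1)-A_i(x^0),x_i^1-x_i^0\rangle\le-2\kappa.$$
Mollify $\Gamma$ and average its Jacobian along the segment from $0$ to $\mathbf 1$. This gives a matrix $Q\in\mathcal C$ with $Q\mathbf 1<0$ componentwise.

*Step 3: proof of (ii).* Here $Q$ is a negative scalar, so $-\mathrm{Id}\in\mathcal C$ in every dimension. Some mollified planar pullback has a nonsymmetric Jacobian. Otherwise the integral of $A$ around every triangle would vanish, and $\int_0^1\langle A(sx),x\rangle\,ds$ would be a potential for $A$. Taking sums of pullbacks of that Jacobian, we see that $\mathcal C$ contains linear maps with any prescribed skew part.

The controller
$$\Gamma(y,w)=(w,0)+\nabla_{(y,w)}\tfrac12|w-\Lambda(y)|^2$$
reduces to $\Lambda$, because its inequality in $w$ on a large ball forces $w=\Lambda(y)$. Thus $G\oplus\Gamma$ is obstructed on some $K$. Write $v=(y,w)$, and choose a linear $B\in\mathcal C$ with the same skew part as $v\mapsto(w,0)$. For large $\theta$,
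$$\Gamma=B-\theta\,\mathrm{Id}+\nabla\varphi,$$
where $\varphi$ is smooth and is convex on a ball containing the projection of $K$.

Add a real variable $\xi$, subject to $\varphi(v)\le\xi\le\max_K\varphi$, and consider the controller $(B-\theta\,\mathrm{Id})\oplus1\in\mathcal C$. Suppose that the resulting gap at $(u,v,\xi)$ is at most $\varepsilon$. Test with the point a fraction $s\in(0,1]$ of the way from $(u,v)$ to an arbitrary point of $K$, lifted to the graph of $\varphi$. By Taylor's formula, the gap of $G\oplus\Gamma$ at $(u,v)$ is at most $\varepsilon/s+Cs$, where $C$ depends only on $K$ and $\varphi$. Taking $s=\sqrt\varepsilon$ shows that $\varepsilon$ cannot be arbitrarily small. Hence the new controller is bad.

*Step 4: proof of (i).* Draw an edge $i\to j$ if $A_i$ depends on $x_j$. This graph is strongly connected. Otherwise some proper nonempty set $I$ would have no outgoing edge, and freezing the other blocks would produce a repelling $I$-sequence. For each edge, Step 2 gives a matrix in $\mathcal C$ with nonzero $(i,j)$ entry. Adding a small generic positive combination of these, we may assume that $Q$ is irreducible and still satisfies $Q\mathbf 1<0$. Nonnegative diagonal matrices are free, so they may also be added. We extract two kinds of Schur complements.

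First, $Q+\Delta$ is singular for the positive diagonal matrix $\Delta=\operatorname{diag}(-Q\mathbf 1)$. Expanding its determinant shows that $Q$ has a negative principal minor. Take a minimal principal submatrix with negative determinant, and add a small positive multiple of the identity. The determinant stays negative, and all proper principal minors become positive. The Schur complement on one index is then a *negative scalar*. Renumber the blocks so that this index is $1$.

Second, every entry of $(Q+\Delta)^{-1}$ is a nonzero rational function of the diagonal matrix $\Delta$. Indeed, a shortest path between two indices contributes a monomial to the Neumann series that no other walk contributes. Choose $\Delta$ large and generic, so that $Q+\Delta$ has positive definite symmetric part and its inverse has no zero entry. For $i\ge2$, the Schur complement on $\{1,i\}$ is the inverse of a $2\times2$ principal submatrix of $(Q+\Delta)^{-1}$. It therefore has the form
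$$\begin{pmatrix}a_i&b_i\\c_i&d_i\end{pmatrix},\qquad b_ic_i\ne0.\tag{4.7}$$

Let $Y$ be a compact set containing the projection to $R$ of a set on which $G\oplus\Lambda$ is obstructed. For $i\ge2$, choose a smooth compactly supported $\Psi_i$ with $c_i\Psi_i(y)+d_iy_i=\Lambda_i(y)$ on $Y$. Give block $1$ new variables $p_i,z_i\in R_i$ $(i\ge2)$, and define $\Gamma$ by its components
$$\begin{aligned}\Gamma_{y_1}&=\Lambda_1(y_1,z),&\Gamma_{y_i}&=c_ip_i+d_iy_i,\\ \Gamma_{p_i}&=b_i(y_i-z_i),&\Gamma_{z_i}&=b_i\big(p_i-\Psi_i(y_1,z)\big).\end{aligned}$$
For $y\in Y$, the component at $w=(p,z)$ is $Sw+O(1)$, where $S$ is skew and invertible. A solution on a centered ball satisfies $(S+\lambda)w=O(1)$ for some $\lambda\ge0$. Since $|(S+\lambda)w|\ge|Sw|$, the solution is interior when the ball is large. Then $z_i=y_i$ and $p_i=\Psi_i(y)$. Thus $\Gamma$ reduces to $\Lambda$ on $Y$, and so $\Gamma$ is bad.

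Subtract from $\Gamma$ the matrices (4.7), acting coordinatewise on the pairs $(p_i,y_i)$. What remains is a Lipschitz mapping of the variables of block $1$ alone. It is therefore a free controller minus a multiple of the identity of that block. Hence $\Gamma$ is a sum of a free controller, matrices (4.7), and negative scalars in block $1$. Replace each summand of the last two kinds by the matrix in $\mathcal C$ of which it is a Schur complement, using separate new variables for each. The result belongs to $\mathcal C$ and is bad by Lemma 4.3. □

**Theorem 4.5.** *Let $E_1,\dots,E_n$ be real reflexive Banach spaces, and let $A$ be uniformly continuous on bounded sets. The following statements are equivalent, where $N$ and the maximal monotone operators $M_i$ with bounded domains are arbitrary:*

(i) *$A$ is diagonally quasimonotone;*

(ii) *every regularized system (3.1) with $\varepsilon>0$ has a solution;*

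(iii) *every (RSVI) is approximately solvable.*

*Proof.* The implications (i)⇒(ii)⇒(iii) were shown in Theorem 3.1.

Suppose that (i) fails. By Lemma 2.4, some replicate has a repelling $I$-sequence. Choose one with $|I|$ least, and freeze the blocks outside $I$ at their constant values. The resulting operator, with blocks indexed by $I$, is critical. Its replicates are replicates of $A$ with those blocks frozen.

Apply Lemma 4.4(i), and put $M_i=P_i+\mathcal N_{K_i}$ for $i\in I$. For $i\notin I$, let $M_i$ be the normal cone of the frozen point. These operators are maximal monotone with bounded domains. By (2.3), the system is not approximately solvable. □

**Theorem 4.6.** *Let $E$ be a real reflexive Banach space, and let $A:E\to E^*$ be uniformly continuous on bounded sets. Every (RVI) is approximately solvable if and only if $A$ is quasimonotone or potential. If $A$ is neither, the gap of some (RVI) is bounded away from zero.*

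*Proof.* Sufficiency follows from Theorems 3.1 and 3.2. For $n=1$, an operator that is not quasimonotone is critical. Lemma 4.4(ii) and (2.3) give the rest. □

**Corollary 4.7.** *Let $n=1$, and let $A$ be weakly sequentially continuous and uniformly continuous on bounded sets. Every (RSVI) has a solution if and only if $A$ is pseudomonotone. If $A$ is not potential, the same equivalence holds for (RVI).*

*Proof.* Taking $z=x$ in Definition 2.1(ii) along subsequences shows that pseudomonotone operators are quasimonotone. Under weak sequential continuity, the converse follows by writing $x^k-z=(x^k-x)+(x-z)$. Now apply Theorems 3.1, 4.5, and 4.6. □

**Corollary 4.8.** *Let $H$ be a real Hilbert space, and let $T_1,\dots,T_n:H\to H$ be uniformly continuous on bounded sets. The cyclic systems*
$$0\in x_i-T_i^{[N]}(x_{i+1})+M_i(x_i),\qquad x_{n+1}=x_1,$$
*are approximately solvable for all $N$ and all maximal monotone $M_i$ with bounded domains if and only if there are $d_i\ge0$, not all zero, such that*
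$$\liminf_k\sum_{i=1}^nd_i\Big(\|v_i^k\|^2-\langle T_i(x_{i+1}+v_{i+1}^k),v_i^k\rangle\Big)\ge0\tag{4.8}$$
*whenever $x\in H^n$ and $v^k\rightharpoonup0$ in $H^n$.*

*Proof.* For the full index set, (2.4) is (4.8). A proper nonempty set $I$ contains an index $i$ with $i+1\notin I$, and putting all the weight on $i$ gives (2.4). Theorem 4.5 applies. □

*Remark 4.9.* The Lipschitz condition in [9, Definition 2.6] makes each $B_i$ in (I) independent of its second argument. In Hilbert space, the system of [9] therefore has the form above, with $T_i=g_i-\rho_iB_i$. The hypotheses of [9, Theorem 3.4] pass to replicates, so they imply (4.8). Unlike those hypotheses, (4.8) is unaffected by compact perturbations of the $T_i$.

*Example 4.10.* Let $\Omega$ be the unit ball of $\mathbb R^3$, let $b\in\mathbb R^3$, and consider
$$A(u)=-\Delta u-u^5+b\cdot\nabla u$$
on $H_0^1(\Omega)$. This operator is Lipschitz on bounded sets. Choose $u\in C_c^\infty(\Omega)$ with $\int u^6>\int|\nabla u|^2$. The functions $k^{1/2}u(k\,\cdot)$ form a repelling sequence, and $A$ is potential only when $b=0$. By Theorem 4.6, every (RVI) is approximately solvable if $b=0$. For each $b\ne0$, however small, some (RVI) is not.

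The last theorem of this section shows that the number of copies in Theorems 4.5 and 4.6 cannot be bounded in advance.

**Theorem 4.11.** *For each $N_0$ there is a smooth Lipschitz operator $A:\ell_2\to\ell_2$, neither quasimonotone nor potential, such that every (RSVI) with $n=1$ and $N\le N_0$ has a solution. Moreover, $A'(x)-\mathrm{Id}$ has rank at most one at every $x$.*

*Proof.* Put $r=1/(20N_0)$. Let $\zeta:\ell_2\to[0,1]$ be a smooth radial function with $\zeta(0)=1$ and $\zeta(x)=0$ for $\|x\|\ge r$. With $(e_k)$ the standard basis, define
$$T(x)=(1+r)\sum_k\zeta(x-e_k)e_k,\qquad A=\mathrm{Id}-T.$$
Since $\langle A(e_k),e_k\rangle=-r$, the operator $A$ is not quasimonotone. The derivative $T'$ has rank at most one, and it is nonsymmetric at some point $e_1+se_2$.

Let $N\le N_0$ and $R=(\mathrm{Id}+M_1)^{-1}$. We need a fixed point of $RT^{[N]}$, a mapping with bounded range. We claim that there are only finitely many $k$ for which some solution of
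$$x=sRT^{[N]}(x),\qquad0\le s\le1,\tag{4.9}$$
has a copy with $\|x(\nu)-e_k\|=r$.

Otherwise, choose such solutions $(s_j,x^j)$ with a fixed $\nu$, distinct indices $k_j$, and convergent $s_j$. Firm nonexpansiveness of $R$ gives
$$\langle A^{[N]}(x^j)-A^{[N]}(x^l),x^j-x^l\rangle\le o(1)\qquad(j,l\to\infty).$$
For $j\ne l$, copy $\nu$ contributes at least $(\sqrt2-2r)^2\ge1$ to the left side. After passing to a subsequence, each other copy is of one of two kinds. Either its values under $T$ converge in norm, and it contributes at least $-o(1)$. Or it lies in balls $B(e_k,r)$ with distinct centers. In the second case, the points are at a distance between $\sqrt2-2r$ and $2$, and their images are at a distance at most $(1+r)\sqrt2$, so the contribution is at least $-8r$. The total is at least $1-8rN-o(1)\ge3/5-o(1)$. This contradiction proves the claim.

Let $m$ bound the exceptional indices. Remove from a large open ball about $0$ all points having a copy in a closed ball $B(e_k,r)$ with $k>m$. The remaining set is open and contains $0$. On its closure $RT^{[N]}$ is compact, and (4.9) has no solution on its boundary. The Leray–Schauder principle [19] gives a fixed point. □

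## 5. An Application

We apply the results to bilevel variational inequalities of the kind considered in [9, Section 5]. Here a potential no longer guarantees approximate solutions.

Let $H$ be a real Hilbert space, and let $A:H\to H$ and $h:H^N\to H^N$ be uniformly continuous on bounded sets. Let $K_1,K_2\subset H^N$ be nonempty, bounded, closed, and convex, with $K_1$ compact. The problem (BVI) is to find $(x,y)\in K_1\times K_2$ such that
$$\langle x+h(y),\,x'-x\rangle\ge0,\qquad\forall x'\in K_1,\tag{5.1}$$
where $y$ solves the lower-level inequality
$$\langle A^{[N]}(y)+x,\,y'-y\rangle\ge0,\qquad\forall y'\in K_2.\tag{5.2}$$
An *$\varepsilon$-solution* satisfies both inequalities with $-\varepsilon$ in place of $0$.

**Theorem 5.1.** *Under these assumptions, (BVI) has an $\varepsilon$-solution for all $N,K_1,K_2,h$ and all $\varepsilon>0$ if and only if $A$ is quasimonotone. If $A$ is not quasimonotone, there is a counterexample in which $h$ is affine of finite rank and $K_1$ is finite-dimensional.*

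*Proof.* Let $A$ be quasimonotone, and let $P_{K_1}$ be the metric projection. The mapping $y\mapsto P_{K_1}(-h(y))$ has relatively compact range, so its sum with $A^{[N]}$ is quasimonotone. By Theorem 3.1 and (2.3), this sum has gap at most $\varepsilon$ at some $y\in K_2$. Then $(P_{K_1}(-h(y)),y)$ is an $\varepsilon$-solution.

Now suppose that $A$ is not quasimonotone. If $A$ is potential, let $S$ be a skew operator of rank two, and otherwise let $S=0$. Then $A+S$ is neither quasimonotone nor potential. Theorem 4.6 gives $N$, $f$, and $K_2$ such that the gap of $A^{[N]}+S^{[N]}-f$ on $K_2$ is at least some $\varepsilon_0>0$. Put
$$h(y)=f-S^{[N]}y,\qquad K_1=\overline{-h(K_2)}.$$
For an $\varepsilon$-solution, taking $x'=-h(y)$ in (5.1) gives $\|x+h(y)\|\le\sqrt\varepsilon$. Then (5.2) yields
$$\varepsilon_0\le\varepsilon+\sqrt\varepsilon\,\operatorname{diam}(K_2),$$
which fails for small $\varepsilon$. □

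## References

[1] G. Stampacchia, "Formes bilinéaires coercitives sur les ensembles convexes," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 258, pp. 4413–4416, 1964.

[2] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.

[3] H. Brezis, "Équations et inéquations non linéaires dans les espaces vectoriels en dualité," *Annales de l'Institut Fourier*, vol. 18, no. 1, pp. 115–175, 1968.

[4] F. E. Browder, *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*, Proceedings of Symposia in Pure Mathematics, vol. 18, part 2, American Mathematical Society, 1976.

[5] P. Hess, "On nonlinear mappings of monotone type homotopic to odd operators," *Journal of Functional Analysis*, vol. 11, pp. 138–167, 1972.

[6] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, pp. 520–534, 1965.

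[7] J.-S. Pang, "Asymmetric variational inequality problems over product sets: applications and iterative methods," *Mathematical Programming*, vol. 31, no. 2, pp. 206–219, 1985.

[8] N. Costea, "Coupled systems of nonlinear variational inequalities and applications," arXiv:2207.07082, 2022.

[9] Z. Wan, J.-W. Chen, H. Sun, and L. Yuan, "A new system of generalized mixed quasivariational inclusions with relaxed cocoercive operators and applications," *Journal of Applied Mathematics*, vol. 2011, Article ID 961038, 2011.

[10] E. Ernst and M. Théra, "A converse to the Lions–Stampacchia theorem," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 15, no. 4, pp. 810–817, 2009.

[11] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Archiv der Mathematik*, vol. 15, pp. 445–447, 1964.

[12] V. L. Klee, "Some topological properties of convex sets," *Transactions of the American Mathematical Society*, vol. 78, pp. 30–45, 1955.

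[13] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proceedings of the American Mathematical Society*, vol. 93, pp. 633–639, 1985.

[14] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, pp. 379–416, 1989.

[15] S. L. Troyanski, "On locally uniformly convex and differentiable norms in certain non-separable Banach spaces," *Studia Mathematica*, vol. 37, pp. 173–180, 1971.

[16] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.

[17] M. Fiedler and V. Pták, "On matrices with non-positive off-diagonal elements and positive principal minors," *Czechoslovak Mathematical Journal*, vol. 12, pp. 382–400, 1962.

[18] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

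[19] J. Leray and J. Schauder, "Topologie et équations fonctionnelles," *Annales Scientifiques de l'École Normale Supérieure*, vol. 51, pp. 45–78, 1934.
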